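\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\T}{\intercal}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}

\title{On a Short Proof of Lazy Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chizat, Oyallon and Bach showed that an over-parameterized model, multiplied by a large factor $\alpha$ and trained on a strongly convex loss, converges exponentially fast and follows its linearization for all time. In this note, we derive their theorem from two short differential inequalities. We shift the parameters slightly, so that the linearized model reproduces the non-linear output exactly. The shifted path is a perturbed gradient flow of a convex function, and the total perturbation is at most quadratic in the length of the training path. The proof needs a weaker condition on $\alpha$, gives explicit constants, and replaces the rate $\log\alpha/\alpha^2$ in parameter space by the optimal $1/\alpha^2$. We also give short proofs of the three other theorems of their paper, and of the sharp square loss bound of Boix-Adser\`a and Littwin.
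\end{abstract}

\section{Introduction}\label{sec:intro}
Training a non-linear model with a gradient method is a non-convex problem, but the model sometimes behaves throughout training like its first-order expansion at the initialization. This was first established for wide neural networks~\cite{jacot,du}. Chizat, Oyallon and Bach~\cite{cob} named the phenomenon \emph{lazy training} and traced it to the scale of the model. This note is about how little is needed to prove their results.

\subsection{Presentation of the problem}\label{sec:problem}
Let $h$ be a model that maps $\RR^p$ to a Hilbert space $\Ff$, let $R:\Ff\to\RR_+$ be a loss, and fix $w_0\in\RR^p$. Put $A\coloneqq Dh(w_0)$ and $\bar h(w)\coloneqq h(w_0)+A(w-w_0)$. For a scale $\alpha>0$, we compare the gradient flows $w_\alpha$ and $\bar w_\alpha$, both started at $w_0$, of
\[
F_\alpha(w)\coloneqq\alpha^{-2}R(\alpha h(w))\qquad\text{and}\qquad \bar F_\alpha(w)\coloneqq\alpha^{-2}R(\alpha\bar h(w)).
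\]
Their outputs are $y_\alpha\coloneqq\alpha h(w_\alpha)$ and $\bar y_\alpha\coloneqq\alpha\bar h(\bar w_\alpha)$.

We take as the main theorem of~\cite{cob} its Theorem~2.4, which gives both global convergence and a comparison for all time. There, $R$ is $M$-smooth and $m$-strongly convex with minimizer $y^\star$ and $\kappa\coloneqq M/m$, the differential $Dh$ is $L$-Lipschitz, and $\sigma\coloneqq\inf_{\norm{f}=1}\norm{A^\T f}$ is positive. The theorem says that if
\begin{equation}\label{eq:original}
\norm{h(w_0)}\le C_0\coloneqq\frac{\sigma^3}{32\kappa^{3/2}\norm{A}L}\qquad\text{and}\qquad\alpha>\norm{y^\star}/C_0,
\end{equation}
then $\norm{y_\alpha(t)-y^\star}\le\sqrt\kappa\,\norm{y_\alpha(0)-y^\star}\exp(-m\sigma^2t/4)$. If also $h(w_0)=0$, then as $\alpha\to\infty$, uniformly in $t\ge0$,
\begin{equation}\label{eq:rates}
\norm{w_\alpha-w_0}=O(1/\alpha),\qquad \norm{y_\alpha-\bar y_\alpha}=O(1/\alpha),\qquad \norm{w_\alpha-\bar w_\alpha}=O(\log\alpha/\alpha^2).
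\end{equation}

\paragraph{Earlier proofs.}
The proof in~\cite{cob} views $y_\alpha$ as a gradient flow in a moving metric, given by the tangent kernel $Dh\,Dh^\T$. A first lemma yields convergence. A stability lemma, proved after a change of variables by the square root of the initial kernel, compares the outputs. The parameters are compared last, by an integral that is cut at a time of order $\log\alpha$. For the square loss, Bartlett, Montanari and Rakhlin~\cite[Thm.~5.1]{bmr} obtain bounds without the logarithm; see also~\cite{leewide} for wide networks. They also treat the outputs first and the parameters second, and they use the linear equation satisfied by the residual. More recently, Plenk et al.~\cite{plenk} proved uniform closeness to the linearization for wide networks and a class of $C^2$ losses. Their error has the order of the Lipschitz constant of $Dh$, with unspecified constants.

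\subsection{Why is there a shorter proof?}\label{sec:idea}
Take $\alpha=1$ and drop it from the notation. Since $\bar F$ is convex, its gradient flow does not amplify errors: a path $x$ that starts at $w_0$ and solves $x'=-\nabla\bar F(x)+\xi$ stays within $\int\norm{\xi}$ of $\bar w$. The obvious choice $x=w$ only works on bounded time intervals. Indeed, $\xi$ then involves the Taylor remainder $h(w)-\bar h(w)$, which does not vanish when the motion stops.

We remove this term by moving the remainder into the parameters. With $A^+$ the pseudo-inverse of the surjective map $A$, set
\[
x\coloneqq w+A^+\big(h(w)-\bar h(w)\big),\qquad\text{so that}\qquad \bar h(x)=h(w).
\]
Now $\nabla\bar F(x)$ and $\nabla F(w)$ evaluate $\nabla R$ at the same point. If $s(t)$ is the length traveled by $w$, one line of computation gives $\norm{\xi}\le 3Lss'/\sigma$. This is an exact derivative, so the accumulated error is at most $3Ls^2/(2\sigma)$ however long training lasts. This single estimate compares both the parameters and the outputs.

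\paragraph{Origin of the ingredients.}
Deducing exponential decay and finite length from a gradient inequality goes back to Polyak~\cite{polyak} and \L ojasiewicz~\cite{loja}. Oymak and Soltanolkotabi~\cite{oymak} proved such length bounds for over-parameterized models. The perturbation bound for convex gradient flows is classical~\cite{brezis}. Absorbing a Taylor remainder with a right inverse is the device behind Graves' theorem~\cite{graves}, and it serves in~\cite[Sec.~1.3]{mm} to construct an interpolator. Our contribution is to apply this correction along the whole trajectory, which we have not seen done before. The proofs below do not rely on these references.

\subsection{Content and contributions}
Section~\ref{sec:dynamics} states four theorems, each of which implies the theorem with the same number in~\cite{cob}. Their proofs share the notation of Appendix~\ref{app:notation} and are otherwise independent.
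\begin{itemize}
\item Our main point is the proof of Theorem~\ref{th:over}, in Appendix~\ref{app:over}. It needs no estimate on the variation of the tangent kernel, no separate stability analysis for the outputs, no convergence rate for the linearized flow and no splitting of the time axis.
\item Theorems~\ref{th:general}, \ref{th:square} and~\ref{th:under} cover finite horizons and under-parameterized models. The first is the argument of Section~\ref{sec:idea} with $x=w$. The second also contains the bound of~\cite{bl}.
\end{itemize}

\section{Analysis of the Rescaled Dynamics}\label{sec:dynamics}

\subsection{Setting}
We work throughout under the standing hypothesis of~\cite{cob}.
\begin{assumption}
The maps $h:\RR^p\to\Ff$ and $R:\Ff\to\RR_+$ are differentiable, $Dh$ is locally Lipschitz in operator norm, and $\nabla R$ is $M$-Lipschitz for some $M>0$.
\end{assumption}
We write $B_r$ for the closed ball of radius $r>0$ around $w_0$ and $R_0\coloneqq R(\alpha h(w_0))$ for the initial loss. When $R$ is strongly convex with minimizer $y^\star$, we write $\Delta\coloneqq\norm{\alpha h(w_0)-y^\star}$. If $h(w_0)=0$, neither $R_0$ nor $\Delta$ depends on $\alpha$.

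\subsection{Bounds on a finite time interval}
Our first statement allows for a non-convex loss.

\begin{theorem}[General loss]\label{th:general}
Let $Dh$ be $L$-Lipschitz on $B_r$ and let $T>0$. Put $\lambda\coloneqq0$ if $R$ is convex and $\lambda\coloneqq M\norm{A}^2$ otherwise, and let $C_T\coloneqq\exp(\lambda T)(\sqrt M\,T^{3/2}+M\norm{A}T^2/4)$. If $\alpha r\ge\sqrt{TR_0}$, then on $[0,T]$,
\[
\norm{w_\alpha-w_0}\le\frac{\sqrt{TR_0}}{\alpha},\qquad
\norm{w_\alpha-\bar w_\alpha}\le\frac{LR_0C_T}{\alpha^2},\qquad
\norm{y_\alpha-\bar y_\alpha}\le\frac{LR_0(\norm{A}C_T+T/2)}{\alpha}.
\]
\end{theorem}
For $h(w_0)=0$, these are the three rates of~\cite[Thm.~2.2]{cob}. For convex losses, the constants are polynomial in $T$ without any conditioning assumption, as asked for in~\cite{bl}. We do not claim that the exponents are optimal. The square loss allows for a sharper bound.

\begin{theorem}[Square loss]\label{th:square}
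Let $R(y)=\frac12\norm{y-y^\star}^2$ and $T>0$. Suppose that $h$ is $H$-Lipschitz and $Dh$ is $L$-Lipschitz on $B_r$. If $\alpha r\ge\Delta\min\{HT,\sqrt{T/2}\}$, then
\[
\norm{y_\alpha(T)-\bar y_\alpha(T)}\le\min\{H^2T,1\}\,\frac{LT\Delta^2}{\alpha}.
\]
\end{theorem}
Choosing the first term in both minima and $T=K/H^2$ gives~\cite[Thm.~2.3]{cob}. Choosing the second gives, with a better constant, the bound $3LT\Delta^2/\alpha$ of~\cite[Thm.~1.2]{bl}. That bound is proved there with product integrals, and is shown to be tight up to a constant.

\subsection{Bounds for all time and convergence}
From now on, $R$ is $m$-strongly convex and $\kappa\coloneqq M/m$.

\paragraph{Over-parameterized case.} We come to the main theorem.

\begin{theorem}[Over-parameterized models]\label{th:over}
Suppose that $\sigma\coloneqq\inf_{\norm{f}=1}\norm{A^\T f}>0$ and that, for some $L>0$, the differential $Dh$ is $L$-Lipschitz on $B_{\sigma/(2L)}$. If $\alpha>4\sqrt\kappa L\Delta/\sigma^2$, then for all $t\ge0$,
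\begin{align*}
\norm{y_\alpha(t)-y^\star}&\le\sqrt\kappa\,\Delta\exp(-m\sigma^2t/4), &
\norm{w_\alpha(t)-w_0}&\le\frac{2\sqrt\kappa\,\Delta}{\sigma\alpha},\\
\norm{y_\alpha(t)-\bar y_\alpha(t)}&\le\frac{6\kappa L\norm{A}\Delta^2}{\sigma^3\alpha}, &
\norm{w_\alpha(t)-\bar w_\alpha(t)}&\le\frac{8\kappa L\Delta^2}{\sigma^3\alpha^2}.
\end{align*}
\end{theorem}
Let us compare this statement with earlier ones.
\begin{itemize}
\item It contains all of~\cite[Thm.~2.4]{cob}. Condition~\eqref{eq:original} gives $\Delta<2\alpha C_0$, hence $4\sqrt\kappa L\Delta/\sigma^2<\alpha\sigma/(4\kappa\norm{A})\le\alpha/4$. When $h(w_0)=0$ we have $\Delta=\norm{y^\star}$, and~\eqref{eq:rates} follows without the logarithm.
\item The rate $1/\alpha^2$ cannot be improved. Take $h(w)=w+w^2/2$ on $\RR$, $w_0=0$ and $R(y)=\frac12(y-1)^2$. The two flows converge to $\sqrt{1+2/\alpha}-1$ and $1/\alpha$, whose distance is equivalent to $1/(2\alpha^2)$.
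\item For the square loss and $\alpha=1$, the smallness condition is that of~\cite[Thm.~5.1]{bmr}. Their quadratic bound $180L\norm{A}^2\Delta^2/\sigma^5$ on the parameters becomes $8L\Delta^2/\sigma^3$.
\end{itemize}

\paragraph{Under-parameterized case.} When $A$ is not surjective, the limiting value of the loss is not known in advance, so we track the speed of the parameters instead.

\begin{theorem}[Under-parameterized models]\label{th:under}
Suppose that $h(w_0)=0$ and that $Dh$ has constant rank near $w_0$. There are $\alpha_0,C,c>0$ such that, for every $\alpha\ge\alpha_0$, some local minimizer $a_\alpha$ of $F_\alpha$ satisfies $\norm{w_\alpha(t)-a_\alpha}\le (C/\alpha)\exp(-ct)$ for all $t\ge0$.
\end{theorem}
In~\cite{cob}, the whole dynamics is transported to charts given by the rank theorem. Here convergence is proved without charts, and a change of coordinates only enters to check that the limit is a local minimizer.

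\section{Discussion}
The main theorem rests on two facts: the training path has length $O(1/\alpha)$, and its distance to the linearized path is at most a constant times the square of that length. Strong convexity only enters in the first fact. The second holds for any convex loss with Lipschitz gradient, for as long as the length stays below $\sigma/(2L)$. Any other way of bounding the length would therefore give a comparison with the linearized model as well.

\appendix
\section{Proofs of the theorems}

\subsection{Normalization and notation}\label{app:notation}
Replacing $(R,\alpha)$ by $(\alpha^{-2}R(\alpha\,\cdot),1)$ leaves both flows and the constants $m,M$ unchanged. It divides the outputs, $y^\star$ and $\Delta$ by $\alpha$, and $R_0$ by $\alpha^2$. We may therefore take $\alpha=1$, and we drop the index. Along the flow $w$, set
\[
J\coloneqq Dh(w),\qquad g\coloneqq\nabla R(y),\qquad e\coloneqq h(w)-\bar h(w),\qquad s(t)\coloneqq\int_0^t\norm{w'}.
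\]
By the chain rule, $w'=-J^\T g$, $e'=(J-A)w'$ and $\frac{d}{dt}R(y)=-\norm{w'}^2$. The last identity and Cauchy--Schwarz give $s(t)^2\le tR_0$, so $w$ exists for all time, and likewise $\bar w$. Since $\norm{w-w_0}\le s$, as long as $w$ remains in a ball $B_r$ on which $Dh$ is $L$-Lipschitz, we have
\begin{equation}\label{eq:taylor}
\norm{J-A}\le Ls\qquad\text{and}\qquad\norm{e}\le\int_0^tLss'=Ls^2/2.
\end{equation}
We use Gr\"onwall's inequality in the following form. If $v$ is a $C^1$ path with $v(0)=0$, $b\ge0$ is continuous and $\lambda\ge0$, then
\begin{equation}\label{eq:gronwall}
\ip{v}{v'}\le\lambda\norm{v}^2+b\norm{v}\qquad\Longrightarrow\qquad\norm{v(t)}\le\exp(\lambda t)\int_0^tb.
\end{equation}
Indeed, $\exp(-\lambda t)(\norm{v}^2+\varepsilon)^{1/2}$ has derivative at most $b$ for every $\varepsilon>0$.

\subsection{Proof of Theorem~\ref{th:general} (general loss)}
On $[0,T]$ we have $s\le\sqrt{tR_0}\le r$, which gives the first bound and~\eqref{eq:taylor}. By smoothness, $0\le R(y-g/M)\le R(y)-\norm{g}^2/(2M)$, so that at all times
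\begin{equation}\label{eq:grad}
\norm{g}\le\sqrt{2MR_0}.
\end{equation}
Hence $\xi\coloneqq w'+\nabla\bar F(w)=-(J-A)^\T g+A^\T(\nabla R(y-e)-\nabla R(y))$ satisfies
\[
\norm{\xi}\le LR_0\big(\sqrt{2Mt}+M\norm{A}t/2\big).
\]
The map $\nabla\bar F$ is $M\norm{A}^2$-Lipschitz, and it is monotone if $R$ is convex. Thus $v\coloneqq w-\bar w$ satisfies $\ip{v}{v'}\le\lambda\norm{v}^2+\norm{\xi}\norm{v}$, and~\eqref{eq:gronwall} gives $\norm{v}\le LR_0C_T$. The third bound follows from $y-\bar y=Av+e$.\qed

\subsection{Proof of Theorem~\ref{th:square} (square loss)}
Here $g=y-y^\star$ has norm at most $\Delta$. We have $s\le\Delta\sqrt{t/2}$ at all times, and $s'\le H\Delta$ while $w\in B_r$. So $w$ remains in $B_r$ on $[0,T]$. The difference $d\coloneqq y-\bar y$ solves
\[
d'=Jw'+AA^\T(g-d)=(J-A)w'-A(J-A)^\T g-AA^\T d,
\]
and therefore, by~\eqref{eq:taylor},
\[
\ip{d}{d'}\le Lss'\norm{d}+Ls\Delta\norm{A^\T d}-\norm{A^\T d}^2.
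\]
Dropping the last term, as in~\cite{cob}, leaves $\ip{d}{d'}\le2LH^2\Delta^2t\norm{d}$, so $\norm{d(T)}\le LH^2\Delta^2T^2$ by~\eqref{eq:gronwall}. If we keep it, the last two terms add up to at most $(Ls\Delta)^2/4\le L^2\Delta^4t/8$. Put $\delta\coloneqq\max_{[0,T]}\norm{d}$ and $\beta\coloneqq LT\Delta^2$. Integration gives $\delta^2/2\le\delta\beta/4+\beta^2/16$, which forces $\delta\le\beta$.\qed

\subsection{Proof of Theorem~\ref{th:over} (main theorem)}\label{app:over}
\paragraph{Step 1: the path is short.}
Let $\rho\coloneqq\big(2(R(y)-R(y^\star))/m\big)^{1/2}$. The usual inequalities for a smooth and strongly convex function read
\[
\norm{y-y^\star}\le\rho\le\sqrt\kappa\,\norm{y-y^\star}\qquad\text{and}\qquad m\rho\le\norm{g}.
\]
If $\rho$ vanishes at some time, then $w$ is stationary by uniqueness of solutions, so $\Delta=0$ and both flows are constant. Assume then that $\rho>0$. As long as $s\le\sigma/(2L)$, Eq.~\eqref{eq:taylor} gives $\norm{J-A}\le\sigma/2$, so
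\begin{equation}\label{eq:speed}
s'=\norm{J^\T g}\ge\frac\sigma2\norm{g}\ge\frac{m\sigma}2\rho.
\end{equation}
Since $m\rho\rho'=\frac{d}{dt}R(y)=-(s')^2$, we obtain
\[
-\rho'\ge\frac\sigma2s'\ge\frac{m\sigma^2}4\rho.
\]
The first inequality integrates to $s\le2\rho(0)/\sigma\le2\sqrt\kappa\,\Delta/\sigma$, which is strictly less than $\sigma/(2L)$ by assumption. So $s$ never reaches $\sigma/(2L)$, and all of the above holds for every $t\ge0$. In particular, $\rho(t)\le\rho(0)\exp(-m\sigma^2t/4)$. This proves the first two bounds.

\paragraph{Step 2: a short path follows the linearized flow.}
The map $A^+\coloneqq A^\T(AA^\T)^{-1}$ satisfies $AA^+=\Id$ and $\norm{A^+}=1/\sigma$. Let $x\coloneqq w+A^+e$. Then $x(0)=w_0$ and $\bar h(x)=\bar h(w)+e=y$, so $\nabla\bar F(x)=A^\T g$. Hence
\[
\xi\coloneqq x'+\nabla\bar F(x)=A^+(J-A)w'-(J-A)^\T g,
\]
and $\norm{\xi}\le Ls(s'/\sigma+\norm{g})\le3Lss'/\sigma$ by~\eqref{eq:taylor} and~\eqref{eq:speed}. As $\bar F$ is convex,
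\[
\ip{x-\bar w}{x'-\bar w'}=\ip{x-\bar w}{\xi}-\ip{x-\bar w}{\nabla\bar F(x)-\nabla\bar F(\bar w)}\le\frac{3Lss'}{\sigma}\norm{x-\bar w}.
\]
Thus $\norm{x-\bar w}\le3Ls^2/(2\sigma)$, by~\eqref{eq:gronwall} with $\lambda=0$. Since $y-\bar y=A(x-\bar w)$ and $\norm{w-x}\le\norm{e}/\sigma\le Ls^2/(2\sigma)$, we conclude that
\[
\norm{y-\bar y}\le\frac{3L\norm{A}}{2\sigma}s^2\qquad\text{and}\qquad\norm{w-\bar w}\le\frac{2L}\sigma s^2.
\]
Inserting $s^2\le4\kappa\Delta^2/\sigma^2$ gives the last two bounds.\qed

\subsection{Proof of Theorem~\ref{th:under} (under-parameterized case)}
Let $k$ be the rank of $A$. If $k=0$, then $h$ is constant near $w_0$ and we take $a_\alpha=w_0$. Otherwise, let $\sigma$ be the smallest positive singular value of $A$ and $c\coloneqq m\sigma^2/8$. Choose $r$ and $L$ with $Lr\le\sigma/2$ such that $Dh$ is $L$-Lipschitz and of rank $k$ on $B_r$. Singular values are $1$-Lipschitz in operator norm, so
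\begin{equation}\label{eq:rank}
\norm{Dh(u)v}\ge\frac\sigma2\norm{v}\qquad\text{for $u\in B_r$ and $v\perp\ker Dh(u)$.}
\end{equation}
By~\eqref{eq:grad}, $\norm{g}\le\gamma\coloneqq\sqrt{2MR_0}$. Since $h(w_0)=0$, our normalization makes $\gamma$ a constant divided by the original scale $\alpha$. We take that scale large enough that $L\gamma\le c$ and $\norm{A}\gamma/c<r$.

\paragraph{Step 1: the speed decays.}
The path $g$ and the $p$ columns of $J$ are locally Lipschitz in time with values in a Hilbert space, hence differentiable almost everywhere. Before $w$ leaves $B_r$, difference quotients show that $\norm{J'}\le L\norm{w'}$ and, by strong convexity, that $\ip{y'}{g'}\ge m\norm{y'}^2$. Moreover, $w'=-J^\T g$ is orthogonal to $\ker J$, so~\eqref{eq:rank} applies to $y'=Jw'$. Thus, almost everywhere,
\[
\ip{w'}{w''}=-\ip{J'w'}{g}-\ip{y'}{g'}\le(L\gamma-2c)\norm{w'}^2\le-c\norm{w'}^2.
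\]
As $w'$ is locally Lipschitz, this integrates to $\norm{w'(t)}\le\norm{A}\gamma\exp(-ct)$. So $s\le\norm{A}\gamma/c<r$, and $w$ never leaves $B_r$. It converges to a critical point $a$ of $F$ in the interior of $B_r$, with $\norm{w(t)-a}\le(\norm{A}\gamma/c)\exp(-ct)$.

\paragraph{Step 2: the limit is a local minimizer.}
Let $V\coloneqq(\ker Dh(a))^\perp$. For small $v\in V$, the increment $q\coloneqq h(a+v)-h(a)$ is within $L\norm{v}^2/2$ of $Dh(a)v$. The latter vector is orthogonal to $\nabla R(h(a))$, because $a$ is critical. By strong convexity and~\eqref{eq:rank}, as $v\to0$,
\[
F(a+v)-F(a)\ge\ip{\nabla R(h(a))}{q}+\frac m2\norm{q}^2\ge\Big(-\frac{L\gamma}2+c-o(1)\Big)\norm{v}^2\ge0.
\]
So $a$ minimizes $F$ locally on $a+V$. It remains to show that $h$ takes no other values near $a$, which we do as in the usual proof of the rank theorem.

Let $P$ be the orthogonal projection onto $V$, and let $Q:\Ff\to V$ be the pseudo-inverse of $Dh(a)$, so that $QDh(a)=P$. The map
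\[
\Phi(u)\coloneqq Q(h(u)-h(a))+(\Id-P)(u-a)
\]
satisfies $\Phi(a)=0$ and $D\Phi(a)=\Id$, so it has a $C^1$ inverse on a small ball around $0$. On this ball, $G\coloneqq h\circ\Phi^{-1}$ satisfies $Q(G(z)-h(a))=Pz$. Differentiating gives $\ker DG(z)\subset V^\perp$, with equality because $DG(z)$ has rank $k$. Therefore $G(z)=G(Pz)$. For $u$ near $a$, this means that $h(u)=h(\tilde u)$, where $\tilde u\coloneqq\Phi^{-1}(P\Phi(u))$. We have $(\Id-P)(\tilde u-a)=(\Id-P)\Phi(\tilde u)=0$, so $\tilde u\in a+V$, and $\tilde u\to a$ as $u\to a$. Hence $F(u)=F(\tilde u)\ge F(a)$ for all $u$ close enough to $a$.\qed

\end{document}
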